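# An Exponential Lower Bound for Separable Interior Penalties Fitted to the Constraints

Claude

*Autonomous unpublished manuscript*

**Summary.** An interior penalty method allows each constraint its own weight, or even its own penalty function. We show that this freedom cannot make the trajectories simple for all objectives. We construct a polyhedron with $m$ constraints on which every sum of increasing, strictly concave, differentiable functions of the individual constraints fails for some linear objective: following the trajectory to within a constant factor in the slacks takes $2^{\Omega(m)}$ straight lines. The functions may be chosen with full knowledge of the polyhedron, whose coefficients have exponentially many digits. It can be taken bounded for a class containing all weighted logarithmic and inverse barriers. A second polytope, with short coefficients, treats the minimum of the constraints. Under any increasing concave rescaling that fixes zero, one of two given objectives produces exponentially many active sets, unless all rescaled constraints tie at a feasible point.

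## 1. Introduction

Negative results on interior penalty methods are of two kinds. In the first, the penalty is named in advance and a problem is built to defeat it. In the second, the feasible set comes first and the penalty may be fitted to it. Only the second kind tells us whether bad behavior can be cured by a better scaling of the constraints.

The question arises naturally from FALK's relaxed interior approach [9]. He proposed three penalty terms: the minimum of the constraints, their geometric mean with arbitrary weights, and their harmonic mean. He expected easier subproblems near the solution than in the method of FIACCO and McCORMICK [10], and he left open how to step along the trajectory of minimizers. All three terms contain free weights or depend on the units of the constraints. We ask whether some choice makes the trajectory easy to follow for every linear objective.

For the logarithmic barrier, VAVASIS and YE [15] bound the number of steps by a polynomial in the length of the constraint matrix. Inverse barriers were analyzed by DEN HERTOG, ROOS and TERLAKY [11]. DEZA et al. [7] forced the central path to visit every vertex of a cube by repeating redundant constraints, which amounts to a bad choice of weights. ALLAMIGEON et al. [1] found central paths that require exponentially many segments. The result closest to ours is that of ALLAMIGEON, GAUBERT and VANDAME [3], who extended this to self-concordant barriers. Their estimates involve the barrier parameter, which for a weighted logarithm grows with the ratio of the weights. We assume neither self-concordance nor any bound on the weights.

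The weighted minimum of the constraints defines the "rock extension" of KAIBEL and KUKHARENKO [12], who obtain linear diameter for nondegenerate systems by a suitable scaling. Its trajectories are parametric simplex paths, which can be exponentially long (MURTY [14]). BLACK [5] made such a bound independent of the direction of projection. BLACK and XUE [6] showed that the polynomial Hirsch conjecture fails for coherent monotone paths. These results concern data moving along straight lines, and the case of linear scalings in Theorem 7 is close to them. Our argument allows any continuous curve.

Section 2 fixes the class of penalties, and Section 3 reduces the problem to faces. Section 4 proves the main result, Theorem 5, in which the polyhedron is fixed first, the penalty second and the objective last. Section 5 treats the minimum term. It also shows that the Minkowski sum of two $d$-polytopes with $O(d)$ facets can have exponential diameter. Limitations and examples follow in Sections 6 and 7.

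## 2. Definitions and Assumptions

We consider linear programs

$$\text{minimize } \Phi(x)\quad\text{subject to}\quad g(x)\ge 0,\quad x\in C. \tag{2.1}$$

Here $g=(g_1,\dots,g_m)$ is a one-to-one affine map on $E^n$, and $C$ is an affine subspace containing a point with $g(x)>0$. Put $G=\{x:g(x)\ge0\}$ and $S=G\cap C$. Until Section 5 we take $C=E^n$.

A *separable penalty* is a function $B(x)=\sum_i f_i(g_i(x))$ such that

a) each $f_i$ is differentiable and strictly concave on $(0,\infty)$,

b) each $f_i'$ is positive.

The values $f_i(0)$ and $f_i'(0)$ are defined as limits and may be infinite. We call $\omega_i(s)=sf_i'(s)$ the *weight* of constraint $i$ at slack $s$. For bounded feasible sets we shall also assume that

c) each $\omega_i$ is nonincreasing.

For $r>0$ the function $\theta(x,r)=\Phi(x)-rB(x)$ has at most one minimizer $X(r)$ over $G$. The set $\Gamma$ of these minimizers is the *trajectory*.

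The functions $\alpha_i\log s$ and $-\alpha_i/s$, with $\alpha_i>0$, satisfy a)–c). They correspond to Falk's terms

$$\pi=\prod_i g_i^{\alpha_i}\quad\Big(\sum_i\alpha_i=1\Big),\qquad \pi=\Big(\sum_i\alpha_i/g_i\Big)^{-1}. \tag{2.2}$$

In both cases $X(r)$ is interior, $\pi$ is concave, and $\nabla\pi$ is a positive multiple of $\nabla B$. Thus every point of $\Gamma$ minimizes $\Phi-r'\pi$ for some $r'>0$.

Given $\Lambda\ge1$, call $\tilde x$ *close* to $x\in G$ if

$$\Lambda^{-1}g(x)\le g(\tilde x)\le\Lambda g(x). \tag{2.3}$$

Let $\nu(\Gamma,\Lambda)$ be the least number of straight lines whose union contains a point close to each point of $\Gamma$. This is a variant of the straight line complexity of [2].

## 3. The General Approach

Let $F$ be a bounded face of $G$, and let $I$ index the constraints that vanish identically on it. Put $B_F=\sum_{i\notin I}f_i(g_i)$. Let $\tau$ be a linear function, and let $\zeta$ lie strictly between its extreme values on $F$. Then $B_F$ has a unique maximizer $Y(\zeta)$ on the slice $F\cap\{\tau=\zeta\}$, with a finite value. The first theorem lets us work with these centers in place of trajectories.

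**Theorem 1.** *Let $\zeta_1,\dots,\zeta_J$ be distinct values as above, and let $U_j\subset E^n$ be open with $Y(\zeta_j)\in U_j$. There is a linear objective for which (2.1) has a solution and whose trajectory meets at least $(J-1)/2$ of the sets $U_j$.*

*Proof.* The function $\zeta\mapsto B_F(Y(\zeta))$ is concave. If $\mu_j$ is a supergradient at $\zeta_j$, then $Y(\zeta_j)$ is the unique maximizer of $B_F-\mu_j\tau$ on $F$. Hence at most one $\mu_j$ vanishes. Replacing $\tau$ by $-\tau$ if necessary, we may suppose that at least $(J-1)/2$ of them are positive.

Fix such an index and put $r=1/\mu_j$. Let $\psi=\sum_{i\in I}g_i$ and, up to an additive constant, $\Phi=\tau+M\psi$. Choose a closed ball with $F$ in its interior, and let $x_M$ minimize $\theta(\cdot,r)$ over the part of $G$ in this ball.

The function $B$ is bounded above there. Comparison with any strictly feasible $x^0$ in the ball therefore gives $\limsup_{M\to\infty}\psi(x_M)\le\psi(x^0)$. Since $\psi(x^0)$ can be arbitrarily small, every limit point $\bar x$ of $x_M$ lies in $F$.

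Pass to a subsequence converging to $\bar x$, and let $x$ be in the relative interior of $F$. For large $M$ the point $x_M+x-\bar x$ is feasible and lies in the ball. It has the same slacks as $x_M$ for $i\in I$. These terms cancel when the two values of $\theta$ are compared, and in the limit

$$\tau(\bar x)-rB_F(\bar x)\le\tau(x)-rB_F(x).$$

By continuity this holds for all $x\in F$, so $\bar x=Y(\zeta_j)$.

For large $M$, then, $x_M$ lies in $U_j$ and in the interior of the ball. By convexity it equals $X(r)$. One value of $M$ serves all the chosen indices. Finally, $\psi$ increases strictly along each extreme ray of $G$, because $F$ is bounded. So does $\Phi$ for large $M$, and (2.1) has a solution. ∎

The next inequality says that a heavy constraint cannot be held far below its largest possible value by light ones. For equal logarithmic weights it underlies the comparison with the "max central path" in [2].

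**Theorem 2.** *Let $x=Y(\zeta)$, let $x^+$ lie in the same slice of $F$, and put $\Delta_i=g_i(x^+)-g_i(x)$. Then*

$$\sum_{\Delta_i>0}f_i'(g_i(x))\,\Delta_i\le\sum_{\Delta_i<0}\omega_i(g_i(x)). \tag{3.1}$$

*Proof.* The one-sided derivative of $B_F$ at $x$ toward $x^+$ is nonpositive. If $\Delta_i<0$, then $0<-\Delta_i\le g_i(x)$. ∎

We shall join two blocks of constraints. If the first is much lighter than the second at some scale, the second drags it along an exponential path. Otherwise the first is heavy at every scale in a long range, and it drags the second along an exponential path. The joining constraints never appear on the right of (3.1), so their weights do not matter.

## 4. The Structure of the Trajectories

Fix $k\ge4$ and $\Lambda\ge1$, and put

$$N=2^k,\qquad h=6k+2\lceil\log_2\Lambda\rceil,\qquad \eta=2^{-h}\le64^{-k}\Lambda^{-2}.$$

The polyhedron will not depend on $\Lambda$.

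One elementary estimate is used repeatedly. Let the functions $\varphi_l$ have Lipschitz constant 2, and suppose

$$t_l^*=\varphi_l(t_{l-1}^*),\qquad t_0=t_0^*+d_0,\qquad t_l=\varphi_l(t_{l-1})+d_l .$$

Induction gives $|t_l-t_l^*-d_l|\le\sum_{j<l}2^{l-j}|d_j|$. Consequently

$$|t_l-t_l^*|\le\sum_{j\le l}2^{l-j}|d_j|,\qquad \sum_{l=0}^k8^{-l}(t_l-t_l^*)\ge\sum_{l=0}^k8^{-l}\big(d_l-\tfrac13|d_l|\big). \tag{4.1}$$

The first block is of the Klee–Minty type used in [7, 14]. It is the cone $T$ in the variables $\sigma,t_0,\dots,t_k$ given by

$$p_l=\sigma+t_l+2t_{l-1}\ge0,\quad q_l=\sigma+t_l-2t_{l-1}\ge0\quad(1\le l\le k),\qquad \sigma-t_k\ge0. \tag{4.2}$$

Downward induction gives $|t_l|\le\sigma$, so no slack exceeds $4\sigma$. The *output* of $T$ is

$$\xi=2\sigma-\sum_{l=1}^k8^{-l}t_l\in[\sigma,3\sigma].$$

For $e\in\{-1,1\}^k$ put $t_k^*=0$ and $t_{l-1}^*=e_l(1+t_l^*)/2$, and write $t(e)=t_0^*$. With $\varphi(t)=2|t|-1$,$$t_l^*=\varphi(t_{l-1}^*),\qquad 2^{l-1-k}\le e_lt_{l-1}^*\le1-2^{l-1-k}. \tag{4.3}$$

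In particular the numbers $t(e)$ are distinct and lie in $(-1,1)$. Let $U_e$ be the open set on which, for every $l$,

$$p_l>\Lambda^2q_l\ \text{ if } e_l=1,\qquad q_l>\Lambda^2p_l\ \text{ if } e_l=-1.$$

**Theorem 3.** *The slice $\sigma=1$, $t_0=t(e)$ of $T$ contains a point $t^+$ at which all slacks are at least $\eta$, and whose output $\xi^+$ has the following property. Every point of the slice with $\xi\ge\xi^+-\eta$ lies in $U_e$.*

*Proof.* On the slice, $\min(p_l,q_l)=t_l-\varphi(t_{l-1})$. Define $t_0^+=t(e)$ and $t_l^+=\varphi(t_{l-1}^+)+\eta$. By (4.1), $|t_l^+-t_l^*|\le2^l\eta$. Hence all slacks are at least $\eta$, and the output $\xi^*$ at $t^*$ is at most $\xi^++\eta$.

Suppose $\xi\ge\xi^+-\eta$, and put $d_l=\min(p_l,q_l)$. By (4.1),

$$\tfrac23\sum_l8^{-l}d_l\le\xi^*-\xi\le2\eta,$$

so $d_l\le3\cdot8^{-k}\Lambda^{-2}$. A second use of (4.1) gives

$$|t_{l-1}-t_{l-1}^*|\le3\cdot2^{l-1}8^{-k}\le2^{l-2-k}.$$

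With (4.3) we obtain $e_l(p_l-q_l)=4e_lt_{l-1}\ge2^{1-k}>\Lambda^2d_l$. ∎

The second block approximates a square root over an exponential range of scales. It adapts the recursion of minima and sums in [1], and is related to the folding construction of BEN-TAL and NEMIROVSKI [4]. Put $\gamma_l=2^{2^{k-l}}$ for $0\le l\le k$. From variables $u_0,v_0,\dots,v_k$ define

$$a_l=u_{l-1}/\gamma_l,\qquad b_l=\gamma_lv_{l-1},\qquad u_l=a_l+b_l\qquad(1\le l\le k).$$

The cone $H$ is given by

$$a_l-v_l\ge0,\quad b_l-v_l\ge0\quad(1\le l\le k),\qquad u_0-v_0\ge0,\quad v_k\ge0. \tag{4.4}$$

We call the first $2k$ of these the *inner* constraints. The output of $H$ is $y=4^{-k}v_k$. Every $v_l$ is a nonnegative combination of the slacks.

**Theorem 4.** *On $H$ we have $y\le2^{-k}\sqrt{u_0v_0}$, and no slack exceeds $4^Nu_0$. If $u_0=1$ and $4^{-N}\le v_0\le1$, then $v_1,\dots,v_k$ can be chosen so that $y\ge16^{-k}\sqrt{v_0}$ and every inner slack is at least $4^{-N}$.*

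*Proof.* On $H$ we have $0\le v_l\le u_l$ and

$$u_lv_l\le(a_l+b_l)\min(a_l,b_l)\le2u_{l-1}v_{l-1}.$$

So $v_k^2\le2^ku_0v_0$, which bounds $y$. Also $u_l\le2\gamma_lu_{l-1}$, whence $u_l\le2^{k+N}u_0\le4^Nu_0$. Each slack is at most some $u_l$.

For the last assertion take $v_l=\frac12\min(a_l,b_l)$. We claim that

$$1\le u_l/v_l\le4^l\gamma_l^2,\qquad u_lv_l\ge2^{-l}v_0 .$$

This is true for $l=0$. If it holds for $l-1$, then $\gamma_{l-1}=\gamma_l^2$ gives $\gamma_l^{-2}\le a_l/b_l\le4^{l-1}\gamma_l^2$. The claim for $l$ now follows from

$$u_l/v_l\le4\max(a_l/b_l,\ b_l/a_l),\qquad u_lv_l\ge\tfrac12a_lb_l .$$

Therefore $v_l^2\ge8^{-l}\gamma_l^{-2}v_0$. Since $\gamma_k=2$, we get $v_k\ge4^{-k}\sqrt{v_0}$. Since $3k\le N$, we get $v_l\ge4^{-N}$ for $l\ge1$. Both inner slacks of index $l$ are at least $v_l$. ∎

To compare the blocks at different scales we use a *chain* $z_0,\dots,z_K$, where $K=k+3$ and

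$$2^{-2^{j-1}}z_{j-1}\le z_j\le z_{j-1}\qquad(1\le j\le K). \tag{4.5}$$

These inequalities force $z_j\ge0$. Given an integer $0\le d<8N$, we can make one inequality of each pair tight so that $z_K=2^{-d}z_0$. The remaining slacks are then positive multiples of $z_0$.

Take two chains $z$ and $w$, substitute $u_0=1-z_0+w_K$ in $H$, and add the four constraints

$$z_0\le1,\qquad z_K\le\sigma\le z_K+y,\qquad w_0\le A\xi. \tag{4.6}$$

Call the resulting polyhedron $G_k(A)$, where $A$ is $2^N$ or $1$. It has $8k+19$ constraints in $4k+11$ variables, and the slacks determine the variables.

For a strictly feasible point, take strict chains with $z_0=\frac12$ and $0<w_0<z_K$. Then take $v_0=u_0/2$, $v_l=\frac12\min(a_l,b_l)$, $t=0$ and $\sigma=z_K+y/2$. The polyhedron $G_k(1)$ is bounded, since on it $u_0\le1+3\sigma$ and $\sigma\le1+2^{-k}u_0$.

**Theorem 5.** *Let $B$ be any penalty satisfying* a) *and* b) *on $G_k(2^N)$, or any penalty satisfying* a)–c) *on the polytope $G_k(1)$. There is a linear objective for which (2.1) has a solution and*

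$$\nu(\Gamma,\Lambda)\ \ge\ \frac{2^k}{40h}-1,\qquad h=6k+2\lceil\log_2\Lambda\rceil. \tag{4.7}$$

*Proof.* For an inner constraint $i$ of $H$, let $\kappa_i$ be its maximum on $H\cap\{u_0=1\}$. By Theorem 4, $4^{-N}\le\kappa_i\le4^N$. Define

$$W=\max\{\omega_i(s):\ i\text{ inner},\ 4^{-N}\le s\le\kappa_i\}>0 .$$

Let the maximum be attained at $(i_0,s_0)$, and write $\kappa=\kappa_{i_0}$.

Consider the scales $\lambda=2^{-d}$, $0\le d\le N$. Call $\lambda$ *light* if $\omega_i(s)\le\eta^2W$ for every constraint $i$ of $T$ and every $s\in[\eta\lambda,4\lambda]$.

*Case 1: some scale $\lambda$ is light.* Under c) the scale 1 is then light too, and when $A=1$ we take $\lambda=1$. Choose a power of two $\mu$ with

$$s_0/6<\kappa\mu\lambda\le s_0/3 .$$

Since $16^{-N}\le s_0/\kappa\le1$, we have $1\le A/\mu<2^{5N+3}$. The chains therefore allow us to choose a face $F$ on which

$$z_0=1,\qquad \sigma=z_K=\lambda,\qquad w_0=A\xi,\qquad u_0=w_K=\mu\xi .$$

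A point of $F$ consists of any point of $T$ with $\sigma=\lambda$ and any point of $H$ with $u_0=\mu\xi$. Thus $F$ is bounded. Take $\tau=t_0$, whose range is $[-\lambda,\lambda]$.

Let $x=Y(\lambda t(e))$, and suppose that $\Delta=\lambda\xi^+-\xi(x)>\eta\lambda$. Form a point $x^+$ of the same slice as follows:

- replace $t$ by $\lambda t^+$, and adjust the chain $w$ to the new output;
- add to $(u_0,v)$ the multiple $\mu\Delta$ of a point of $H$ with $u_0=1$ and $g_{i_0}=\kappa$.

No slack of $H$, of the chains or of (4.6) decreases. A slack of $T$ that decreases lies in $[\eta\lambda,4\lambda]$ at $x$. So the right side of (3.1) is at most $(2k+1)\eta^2W$.

On the other hand $g_{i_0}(x)\le3\kappa\mu\lambda\le s_0$, so that $f_{i_0}'(g_{i_0}(x))\ge W/s_0$. This slack increases by $\kappa\mu\Delta>\eta s_0/6$. The left side of (3.1) therefore exceeds $\eta W/6$, which is a contradiction. Theorem 3 now gives $x\in U_e$.

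By Theorem 1, some trajectory meets at least $(N-1)/2$ of the sets $U_e$. At a point close to a point of $G\cap U_e$, the functions $p_l-q_l$ have the strict signs $e_l$. A line realizes at most $k+1$ strict sign vectors of $k$ affine functions. Hence $\nu\ge(N-1)/(2k+2)$, which implies (4.7).

*Case 2: no scale is light.* Let $F$ be the face on which both chains vanish and $\sigma=y$. Its points consist of any point of $H$ with $u_0=1$ and any point of $T$ with $\sigma=y$. Thus $F$ is bounded. Take $\tau=v_0$, whose range is $[0,1]$.

Let $j$ be an integer with $1\le j\le N-3h$, let $x=Y(4^{-j})$, and put $\lambda=\eta^32^{-j}$. Because $\lambda$ is not light, some constraint $i$ of $T$ satisfies

$$f_i'(\eta\lambda)>\eta^2W/(4\lambda).$$

Suppose that $y(x)\le\eta\lambda/4$, so that $g_i(x)\le\eta\lambda$. Form $x^+$ by replacing $v$ with the point given by Theorem 4. Its output satisfies $y^+\ge16^{-k}2^{-j}\ge2y(x)$. Keep $t$ fixed and raise $\sigma$ to $y^+$.

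Every slack of $T$ increases by at least $y^+/2$. Only inner slacks of $H$ can decrease, and one that does is at least $4^{-N}$ at $x$. Thus (3.1) gives

$$2kW\ \ge\ \frac{\eta^2W}{4\lambda}\cdot\frac{y^+}{2}\ \ge\ \frac{16^{-k}}{8\eta}\,W\ \ge\ \frac{4^k}{8}\,W,$$

which is false. So $y(x)>\eta\lambda/4\ge\eta^52^{-j}$. With the upper bound of Theorem 4, $x$ lies in the open set

$$U_j=\{\tfrac12\,4^{-j}<v_0<2\cdot4^{-j},\quad \eta^52^{-j}<y<2^{-j}\}.$$

Both $v_0$ and $y$ are nonnegative combinations of slacks. A point close to a point of $G\cap U_j$ therefore satisfies

$$\eta4^{-j}<v_0<\eta^{-1}4^{-j},\qquad \eta^62^{-j}<y<\eta^{-1}2^{-j}. \tag{4.8}$$

Restrict $j$ to multiples of $10h$. Suppose three collinear points $x^1,x^2,x^3$ satisfy (4.8) for $j_1<j_2<j_3$. Their values of $v_0$ decrease, so $x^2=\beta x^1+(1-\beta)x^3$ with

$$0<\beta\le v_0(x^2)/v_0(x^1)<\eta^{-2}4^{j_1-j_2}.$$

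It follows that

$$y(x^2)<\big(\eta^{-3}2^{j_1-j_2}+\eta^{-1}2^{j_2-j_3}\big)2^{-j_2}\le(\eta^7+\eta^9)2^{-j_2},$$

contrary to (4.8). A line can thus serve at most two of the sets $U_j$. There are $J\ge N/(10h)-2$ of them, and Theorem 1 gives an objective with $\nu\ge(J-1)/4$. This implies (4.7). ∎

**Corollary.** *On the polytope $G_k(1)$, each of Falk's terms (2.2), with any positive weights, has a trajectory satisfying (4.7).*

## 5. The Minimum Term

Falk's remaining term is not separable. We consider it in the general form

$$\pi(x)=\min_i f_i(g_i(x)), \tag{5.1}$$

where each $f_i$ is continuous, concave and strictly increasing on $[0,\infty)$, with $f_i(0)=0$. Its level sets are obtained by moving the constraints inward along a curve. We shall construct a polytope on which every such curve is bad, apart from a completely degenerate case. The letters of Section 4 now receive new meanings, except for $\varphi$, $t_l^*$ and $t(e)$.

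Take variables $v$ and $a_l,b_l,p_l,q_l$ for $1\le l\le k$, and a primed copy of each. Together they form a vector $x$ of length $m=8k+2$. Put $\varepsilon=2^{-k-1}$ and

$$w_0=\sum_l(a_l+b_l),\qquad w_l=p_l+q_l,\qquad \sigma=\frac{v+w_0+\dots+w_k}{2k+3},$$

with the same definitions for the primed copy. For $\delta=(\lambda,\alpha,\alpha')\in E^{2k+1}$, write $Lx=\delta$ for the system

$$\begin{aligned}
\sigma+\sigma'&=\lambda,\\
p_l-q_l-2w_{l-1}+\sigma+\varepsilon(a_l'-b_l')&=\alpha_l,\\
p_l'-q_l'-2w_{l-1}'+\sigma'+\varepsilon(a_l-b_l)&=\alpha_l'\qquad(1\le l\le k).
\end{aligned} \tag{5.2}$$

Let $\delta^0=(1,0,0)$, $g(x)=x$ and $C=\{x:Lx=\delta^0\}$. Then $S$ is a polytope. Let $R$ be the sum of the primed variables, and put

$$\Phi=\sum_{l=0}^k8^{-l}w_l+7R/\varepsilon .$$

Define $\Phi'$ by exchanging the two copies. All coefficients have $O(k)$ digits. Finally, let $D$ be the convex cone

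$$D=\{\delta:\ \lambda>0,\ \|\alpha\|_1\le\varepsilon\lambda,\ \|\alpha'\|_1\le\varepsilon\lambda\}.$$

**Theorem 6.** *For $\delta\in D$ the system $Lx=\delta$ has a strictly positive solution. Each of $\Phi$ and $\Phi'$ has a unique minimizer over the nonnegative solutions.*

*Let a continuous curve start at $\delta^0$, avoid $0$, and end outside $D$. Then it contains $2^k$ points of $D$ at which, for one of the two objectives, the minimizers have distinct supports. The optimal value of that objective is not affine on the segment between any two of these points.*

*Proof.* If the primed variables vanish, (5.2) becomes

$$\sigma=\lambda,\qquad a_l-b_l=\alpha_l'/\varepsilon,\qquad p_l-q_l=2w_{l-1}-\lambda+\alpha_l .$$

Solve these equations in order, taking one member of each pair $(a_l,b_l)$ and $(p_l,q_l)$ to be zero and the other nonnegative. This gives

$$w_0^*=\|\alpha'\|_1/\varepsilon\le\lambda,\qquad w_l^*=|2w_{l-1}^*-\lambda+\alpha_l|\le\lambda\big(1+(2^l-1)\varepsilon\big)\le2\lambda .$$

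Hence $v>0$. Call this solution $x(\delta)$. Adding a small amount to both members of each pair during the recursion makes all unprimed variables positive. The average with the corresponding primed solution is strictly positive.

Now let $x$ be any nonnegative solution. Put $d_0=2\sum_l\min(a_l,b_l)$ and $d_l=2\min(p_l,q_l)$. From (5.2),

$$|w_0-w_0^*-d_0|\le4R/\varepsilon,\qquad \big|\,w_l-|2w_{l-1}-\lambda+\alpha_l|-d_l\,\big|\le R .$$

Applying (4.1), with these errors included in the perturbations, yields

$$\Phi(x)-\Phi(x(\delta))\ \ge\ \tfrac23\sum_l8^{-l}d_l-\tfrac43\big(4/\varepsilon+\tfrac17\big)R+7R/\varepsilon\ \ge\ \tfrac23\sum_l8^{-l}d_l+R/\varepsilon .$$

So $x(\delta)$ is the unique minimizer of $\Phi$. The argument for $\Phi'$ is symmetric.

Follow the curve until $\max(\|\alpha\|_1,\|\alpha'\|_1)=\varepsilon\lambda$ for the first time. Since the curve avoids $0$, this part of it lies in $D$. By symmetry, suppose that $\|\alpha'\|_1=\varepsilon\lambda$ at its end. Then $2w_0^*/\lambda-1$ moves continuously from $-1$ to $1$, and takes each value $t(e)$.

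At such a point, the numbers $t_{l-1}=(p_l-q_l)/\lambda$ formed from $x(\delta)$ satisfy

$$t_0=t(e)+\alpha_1/\lambda,\qquad t_l=\varphi(t_{l-1})+\alpha_{l+1}/\lambda\quad(1\le l<k).$$

By (4.1), $|t_{l-1}-t_{l-1}^*|\le2^{l-1}\varepsilon=2^{l-2-k}$. By (4.3), $p_l-q_l$ therefore has the strict sign $e_l$, and the $2^k$ supports are distinct.

Suppose the optimal value were affine between two of these points. The average of their minimizers would then be optimal at the midpoint, which lies in $D$. But this average has $p_l>0$ and $q_l>0$ for some $l$, which is impossible for $x(\delta)$. ∎

We now apply this to Falk's auxiliary function $\varrho(r)=\min_S(\Phi-r\pi)$. Call $i$ *active* at $x$ if it attains the minimum in (5.1).

**Theorem 7.** *Let $\pi$ be any term (5.1) on $S$. Suppose that at no point of $S$ are all $m$ indices active. Then for one of the objectives $\Phi,\Phi'$, the minimizers of the penalty function for $r\ge0$ have at least $2^k$ different active sets. If the $f_i$ are linear, the auxiliary function of that objective has at least $2^k$ linear pieces.*

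*Proof.* Let $\bar z=\max_S\pi$. For $0\le z\le\bar z$ put $u_i(z)=f_i^{-1}(z)$ and $\delta(z)=\delta^0-Lu(z)$. The points of $S$ with $\pi\ge z$ are the vectors $u(z)+x$ with $x\ge0$ and $Lx=\delta(z)$.

If $\delta(z)=0$, then $u(z)\in S$ and all indices are active there. So the curve $\delta(\cdot)$ avoids $0$. Also $\delta(\bar z)\notin D$, since a strictly positive solution would give $\pi>\bar z$. Theorem 6 thus supplies an objective, say $\Phi$, and $2^k$ levels in $(0,\bar z)$.

The function $V(z)=\min\{\Phi(x):x\in S,\ \pi(x)\ge z\}$ is convex and nondecreasing, and

$$\varrho(r)=\min_{0\le z\le\bar z}\,\big(V(z)-rz\big)\qquad(r\ge0).$$

At one of our levels, let $r$ be a subgradient of $V$. Then $u(z)+x(\delta(z))$ minimizes $\Phi-r\pi$. Its active indices are the zero coordinates of $x(\delta(z))$, so the active sets are distinct.

If the $f_i$ are linear, then $u$ and $\delta$ are affine and $V$ is piecewise linear. By Theorem 6, no two of our levels lie in one piece. So $V$ has at least $2^k-1$ distinct positive slopes, and each is a breakpoint of $\varrho$. ∎

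Theorem 6 also has a geometric consequence. A polytope has diameter at most quasi-polynomial in its number of facets (KALAI and KLEITMAN [13]). DEZA and POURNIN [8] bound the diameter of a Minkowski sum using the numbers of vertices of the summands. In terms of their numbers of facets, no subexponential bound holds.

**Corollary.** *There are two polytopes in $E^{2k+1}$, each with at most $8k+3$ facets, whose Minkowski sum has graph diameter at least $2^k-1$.*

*Proof.* Let $c,c'$ be the coefficient vectors of $\Phi,\Phi'$, and consider the polyhedra $\{y:L^Ty\le c\}$ and $\{y:L^Ty\le c'\}$. They have interior points, because the first row of $L$ is positive. By duality, their support functions on $D$ are the two optimal values in Theorem 6.

Since $\delta^0$ is interior to $D$, an inequality $\delta^0\cdot y\ge-M$ makes both polyhedra bounded. Take $M$ so large that all their vertices satisfy it strictly. The support functions on $D$ are then unchanged.

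Consider an edge path in the sum of these polytopes, from a vertex maximizing $\delta^0\cdot y$ to one minimizing it. The normal cones of its vertices are pointed, and consecutive cones share a nonzero vector. Their union therefore contains a curve from $\delta^0$ to $-\delta^0$ avoiding $0$. Both support functions are linear on each cone, so each cone contains at most one of the $2^k$ points of Theorem 6. ∎

## 6. Some Computational Considerations

Suppose a method joins its iterates by segments and passes close to every point of the trajectory, in the sense of (2.3). Theorem 5 shows that it needs exponentially many steps for some objective, however the separable penalty and the sequence of $r$'s are chosen. The bound remains exponential even for $\Lambda=2^{2^{k/2}}$. Under the hypotheses of Theorem 7, a method that traces the active sets is exponential as well. Neither theorem restricts methods that jump over parts of the trajectory.

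The coefficients of $G_k(A)$ have up to $O(2^k)$ digits. Long coefficients are to be expected in view of [15], since the ordinary logarithmic barrier is among the penalties covered. Theorem 5 thus rules out bounds that are polynomial in the dimensions alone. Theorem 7 rules out bounds that are polynomial in the length of the data.

The penalty may depend on the constraints in any way, but not on the objective. We have not treated penalties that introduce new redundant constraints. Nor do we know whether c) can be dropped when the feasible set must be bounded.

## 7. Examples

For the weighted geometric mean, $\omega_i=\alpha_i$ at every slack, and $W$ is the largest weight of an inner constraint of $H$. Case 1 of Theorem 5 occurs exactly when every weight in $T$ is at most $\eta^2W$. Equal weights fall under Case 2.

For the unweighted harmonic mean, $\omega_i(s)=1/s$ and $W=4^N$. The scale 1 is light as soon as $3h\le2N$, and Case 1 then applies.

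Finally, let $S$ be any polytope, choose $x^0\in S$ with $g(x^0)>0$, and put

$$\pi(x)=\min_i\,g_i(x)/g_i(x^0).$$

For $0\le z\le1$, the points of $S$ with $\pi\ge z$ form the set $zx^0+(1-z)S$. If (2.1) has a unique solution $x^*$, every minimizer of $\Phi-r\pi$ therefore lies on the segment from $x^0$ to $x^*$. So Theorem 5 cannot extend to all concave penalty terms. All indices are active at $x^0$, so the exception in Theorem 7 is also necessary.
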